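# A RELATIVE ENTROPY BOUND ON THE REVENUE LOST BY NESTED PROTECTION LEVELS

Claude

*Autonomous unpublished manuscript*

Brumelle and McGill suggested auditing seat allocations by comparing the frequencies of certain seat-filling events with ratios of fares. This paper asks how much revenue a given discrepancy can cost. The setting is a single leg on which lower fares book first and demands are independent, with bounded, continuous, positive densities. We show that the expected loss of a nested policy, in full fares, is at most a constant times the relative entropy between the fare gaps and the distribution recorded by the audit. For increasing failure rate demands the constant is the cabin capacity, and this is best possible for every number of classes. For log-concave demands it is $\sqrt{12}$ standard deviations of the total demand above the lowest class. For truncated normal demands it is $\sqrt{2/\pi}$ such standard deviations, measured before truncation, which is within a factor $4/\pi$ of the best constant. In these cases the cost of a wrong forecast is at most linear in its relative entropy, and levels fitted to $N$ uncensored flights with $n$ classes lose $O(n/N)$ in expectation.

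---

An airline that reviews its past seat allocations cannot observe the revenue it failed to earn. That figure depends on the requests it turned away, and it is usually estimated by reconstructing demand and optimizing again. It would be useful to have a bound on the loss that can be read from the booking records.

We study this question in the model of Brumelle and McGill (1993), under the following assumptions:

1. *One leg:* A cabin of $C$ seats is sold to $n$ nested fare classes, without cancellations or overbooking.
2. *Booking order:* Classes book one after another, from the cheapest to the most expensive.
3. *Independence:* The class demands $X_1,\dots,X_n$ are independent.
4. *Continuity:* Seats are divisible. Each demand is positive, with a density that is bounded, continuous and positive on $(0,\infty)$.

Let the fares be $1=f_1>\dots>f_n>0$, so that revenue is counted in full fares, and let $S_k=X_1+\dots+X_k$. Extending the two-class rule of Littlewood (1972), Brumelle and McGill proved (their Theorem 3) that protection levels $p_1^*,\dots,p_{n-1}^*$ are optimal if

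$$\Pr[S_1>p_1^*,\dots,S_k>p_k^*]=f_{k+1},\qquad k=1,\dots,n-1. \tag{1}$$

In their subsection 3.3 they proposed counting how often these *fill events* occur under the levels actually in use. A large departure from (1) would signal poor allocations. They did not say how a departure should be measured or what it might cost. The answer is not immediate, because expected revenue need not be concave in the levels and an error in one level affects all subsequent fill events.

Later work used (1) to find the optimum. Robinson (1995) solved such conditions by simulation, and van Ryzin and McGill (2000) based a convergent stochastic approximation on them. Bounds on loss have come from two other lines of research.

The first concerns two classes, that is, the newsvendor problem. There the loss is quadratic in the error of the fill probability when the density is bounded below, and $N$ samples give a loss of order $1/N$. See Levi, Perakis and Uichanco (2015) for log-concave demand, and the survey of Chen and Ma (2024), which also covers increasing failure rates.

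The second allows many stages. Agarwal et al. (2024) give a stability bound, applicable to the present model, that is linear in the total variation errors of the demand distributions. For inventory models, Xie, Ma and Xin (2024) obtain a rate $N^{-1/2}$ free of the horizon, and Han et al. (2026) bound the cost gap through uniform errors in distribution functions. Chen, Hu and Zhao (2024) bound it by a squared gradient, with a constant that depends on the horizon and on curvature. We know of no earlier second-order bound for many classes in terms of the fill events.

The contributions of this paper are these:

1. The loss of a nested policy is bounded by a relative entropy of its fill probabilities. The bound is global and is of second order near the optimum.
2. Explicit constants are given for four families of demands. None involves the fares or a density lower bound, and the number of classes enters only through the spread of demand.
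3. The constant for increasing failure rates is shown to be exact. Those for normal and log-concave demands are shown to be best possible up to fixed factors.
4. Second-order bounds follow for forecast errors and for sampling errors.

To state the main result, let $T$ be the first $k<n$ with $S_k\le p_k$, and let $T=n$ if there is none. Put $\nu_k=\Pr[T=k]$ and $\mu_k=f_k-f_{k+1}$, where $f_{n+1}=0$. Both $\mu$ and $\nu$ are probability vectors, and (1) says that they are equal. We prove that the expected loss $L(p)$ per flight satisfies

$$L(p)\le\Lambda\,D(\mu\|\nu),\qquad D(\mu\|\nu)=\sum_{k=1}^n\mu_k\ln\frac{\mu_k}{\nu_k}, \tag{2}$$

with the constants $\Lambda$ listed in Theorem 2. For increasing failure rates $\Lambda=C$, so no demand parameter has to be estimated.

Section 1 fixes notation, and Section 2 differentiates the revenue and the fill probabilities. Section 3 proves (2) and applies it. Section 4 compares the bound with actual losses and examines the constants.

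## 1. NOTATION AND ASSUMPTIONS

Assumptions 1–4 hold throughout. Write $m=n-1\ge1$ and $S_0=0$. Demand $X_k$ has distribution function $F_k=1-\bar F_k$ and density $h_k$, with $h_k=0$ on $(-\infty,0]$. It has an *increasing failure rate* (IFR) if $h_k/\bar F_k$ is nondecreasing. It is *log-concave* if $\ln h_k$ is concave on $(0,\infty)$, which implies IFR. It is *truncated normal with parameter* $\sigma_k$ if it is a normal variable of standard deviation $\sigma_k$ conditioned to be positive.

For a positive variable $X$ with distribution function $F$ and density $h$, define the spread

$$\beta(X)=\sup_{x>0}\frac{F(x)\bar F(x)}{h(x)},\qquad \beta_k=\beta(X_k). \tag{3}$$

For an exponential variable this is the mean.

A *policy* is a vector in $\mathscr P=\{p:0<p_1<\dots<p_m\}$. These are exactly the vectors for which every $\nu_k$ is positive. For other vectors the right side of (2) is infinite. A level may exceed the capacity, in which case the lower classes stay closed. The effective levels are

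$$q_0=0,\qquad q_k=\min(p_k,C)\quad(1\le k\le m),\qquad q_n=C.$$

Let $R(q)$ be the expected revenue. Then $L(p)=R(q^*)-R(q)$, where $q^*$ comes from the solution of (1).

Put $r_k=\Pr[T>k]$ for $0\le k\le m$. For $1\le k\le m$, put

$$g_k=E\big[h_k(p_k-S_{k-1})\,I_{[T\ge k]}\big].$$

Thus $r_k$ is the probability of the $k$th fill event, and $g_k>0$ is the rate at which it falls as $p_k$ rises.

## 2. THE REVENUE FUNCTION

Let $s_k$ be the number of seats left when class $k$ begins to book, and let $s_0$ be the number left at departure. Then $s_n=C$ and $s_{k-1}=\max(q_{k-1},s_k-X_k)$. Set

$$U_k=q_k-S_k,\qquad M_k=\max_{k\le j\le n}U_j.$$

The recursion gives $s_k=S_k+M_k$. Classes $1,\dots,k$ therefore buy $S_k+M_k-M_0$ seats, and

$$R(q)=\sum_{j=1}^n\mu_j\,E[S_j+M_j-M_0]. \tag{4}$$

The $U_k$ are distinct with probability 1.

If $p_m\le C$, the bookings determine $T$ with probability 1. Indeed, if $T>k$, then $M_0=\max(0,M_k)$ and $U_k<0$, so classes $1,\dots,k$ buy at least $S_k+U_k=p_k$ seats. If $T=k\le m$, then $M_0=M_k$, and they buy $S_k<p_k$ seats. Thus $T$ is the first nest whose bookings fall short of its protection level.

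### 2.1. Marginal Effects of a Protection Level

For $0\le i\le k\le n$, define

$$\alpha_{ik}=\Pr\Big[U_i=\max_{i\le j\le k}U_j\Big],\qquad \gamma_{ik}=\Pr\Big[U_k=\max_{i\le j\le k}U_j\Big].$$

Both events depend only on $X_{i+1},\dots,X_k$. For $k\le m$ the same definitions can be made with $p$ in place of $q$ and $p_0=0$, and then $\alpha_{0k}=r_k$. The two versions agree when $p_k\le C$.

We use two standard decompositions of a random walk (Feller 1971, Chapter XII). Splitting at the location of $M_i$ gives

$$\sum_{k=i}^n\gamma_{ik}\alpha_{kn}=1. \tag{5}$$

Splitting at the first $j>i$ with $U_j>U_i$ gives

$$\gamma_{ik}=\sum_{j=i+1}^k(\alpha_{i,j-1}-\alpha_{ij})\gamma_{jk},\qquad i<k. \tag{6}$$

**Lemma 1.** *The function (4) is continuously differentiable. If $k\le m$ and $p_k\le C$, then*

$$\frac{\partial R}{\partial q_k}=\alpha_{kn}\sum_{j=1}^k\gamma_{jk}(\mu_j-\nu_j). \tag{7}$$

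**Proof.** Each $M_j$ is Lipschitz in $q$. For $j\le k$, its derivative in $q_k$ is almost surely $I_{[U_k=M_j]}$. The expectation of this indicator is $\gamma_{jk}\alpha_{kn}$, which is continuous in $q$. For $j>k$ the derivative is zero. Hence

$$\frac{\partial R}{\partial q_k}=\alpha_{kn}\Big(\sum_{j=1}^k\mu_j\gamma_{jk}-\gamma_{0k}\Big).$$

When $p_k\le C$, (6) gives $\gamma_{0k}=\sum_{j=1}^k\nu_j\gamma_{jk}$. ∎

**Lemma 2.** *The map $p\mapsto\nu$ is a continuously differentiable bijection from $\mathscr P$ onto the positive probability vectors, with a continuously differentiable inverse. Along a differentiable curve in $\mathscr P$, with $\gamma$ evaluated at $p$,*

$$g_k\,\dot p_k=\sum_{j=1}^k\gamma_{jk}\,\dot\nu_j,\qquad k\le m. \tag{8}$$

**Proof.** Fix $p_1,\dots,p_{k-1}$. As $p_k$ runs from $p_{k-1}$ to infinity, $\nu_k$ increases continuously and strictly from $0$ to $r_{k-1}$. This gives the bijection.

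Conditioning on $S_i$ shows that $\partial r_j/\partial p_i=-g_i\alpha_{ij}$ for $i\le j$. These derivatives are continuous by bounded convergence. Hence

$$\frac{\partial\nu_i}{\partial p_i}=g_i,\qquad \frac{\partial\nu_j}{\partial p_i}=-g_i(\alpha_{i,j-1}-\alpha_{ij})\quad(i<j\le m),$$

and $\partial\nu_j/\partial p_i=0$ for $j<i$. The Jacobian is triangular with positive diagonal, so the inverse function theorem applies. By (6), $\sum_{j\le k}\gamma_{jk}\,\partial\nu_j/\partial p_i$ vanishes for $i<k$. For $i=k$ it equals $g_k$. ∎

## 3. THE RELATIVE ENTROPY BOUND

The same linear combination appears in (7) and (8). If $\nu$ is moved toward $\mu$ along a straight line, revenue therefore rises at a rate that is a sum of squares. The next lemma compares such a sum with a chi-square distance. It is a Schur test in which the row and column sums can both be computed exactly, and this is why nothing is lost as the number of classes grows.

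**Lemma 3.** *Let $1\le\ell\le m$ and $p_\ell\le C$. Let $\delta_1+\dots+\delta_n=0$, and put $J_k=\sum_{j=1}^k\gamma_{jk}\delta_j$. Then*

$$\sum_{k=1}^{\ell}\frac{\alpha_{kn}}{\gamma_{0k}}J_k^2\le r_\ell\sum_{j=1}^n\frac{\delta_j^2}{\nu_j}. \tag{9}$$

**Proof.** Evaluate $\alpha$ and $\gamma$ at $q$. Define the nonnegative numbers

$$w_{jk}=\gamma_{j+1,k}-\gamma_{jk}\quad(0\le j<k\le n),\qquad b_{ik}=\sum_{j=0}^{i-1}\alpha_{0j}w_{jk}\quad(1\le i\le k\le n).$$

Summation by parts in (6), with $i=0$, gives $b_{kk}=\alpha_{0k}$. We claim that

$$\sum_{k=i}^n\alpha_{kn}b_{ik}=\alpha_{0n}\qquad(1\le i\le n). \tag{10}$$

This holds for $i=n$. When $i$ is replaced by $i+1$, the left side changes by $\alpha_{0i}\big(\sum_{k>i}\alpha_{kn}w_{ik}-\alpha_{in}\big)$. By (5), the inner sum is $1-(1-\alpha_{in})$, so the change is zero. This proves (10).

Set $z_0=0$, and for $1\le i\le m$ set

$$z_i=\frac{\delta_1+\dots+\delta_i}{r_i},\qquad e_i=z_i-z_{i-1},\qquad \omega_i=\frac1{r_i}-\frac1{r_{i-1}}>0.$$

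Then $\delta_i=r_iz_i-r_{i-1}z_{i-1}$. Let $k\le\ell$, so that $\alpha_{0j}=r_j$ for $j\le k$ and $\sum_{j<k}r_jw_{jk}=r_k$. Summation by parts gives

$$J_k=\sum_{j=0}^{k-1}r_jw_{jk}(z_k-z_j)=\sum_{i=1}^kb_{ik}e_i.$$

Also,

$$\sum_{i=1}^kb_{ik}\omega_i=\sum_{j=0}^{k-1}r_jw_{jk}\Big(\frac1{r_k}-\frac1{r_j}\Big)=1-(1-\gamma_{0k})=\gamma_{0k}.$$

By the Cauchy–Schwarz inequality, $J_k^2\le\gamma_{0k}\sum_{i\le k}b_{ik}e_i^2/\omega_i$. In view of (10), the left side of (9) is at most $\alpha_{0n}\sum_{i=1}^me_i^2/\omega_i$, and $\alpha_{0n}\le\alpha_{0\ell}=r_\ell$.

Finally, direct expansion with $\nu_i=r_{i-1}-r_i$ shows that

$$\frac{e_i^2}{\omega_i}=\frac{\delta_i^2}{\nu_i}+r_iz_i^2-r_{i-1}z_{i-1}^2.$$

Sum over $i\le m$ and use $r_mz_m^2=\delta_n^2/\nu_n$. ∎

We now integrate along the line from $\nu$ to $\mu$. Comparing the curvature of an optimal value with that of entropy is a familiar device in the theory of proper losses (van Erven, Reid and Williamson 2012).

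**Theorem 1.** *Suppose that*

$$r_k\,\gamma_{0k}\le\Lambda\,g_k \tag{11}$$

*for every $p\in\mathscr P$ and every $k\le m$ with $p_k<C$. Then (2) holds for all fares and all $p\in\mathscr P$.*

**Proof.** Put $\delta=\mu-\nu$ and $\nu^t=\nu+t\delta$ for $0\le t\le1$. Let $p^t$ be the policy that corresponds to $\nu^t$ in Lemma 2. Then $p^0=p$ and $p^1=p^*$.

The effective levels $q^t$ are Lipschitz in $t$. For almost every $t$, we have $\dot q_k^t=\dot p_k^t$ if $p_k^t<C$, and $\dot q_k^t=0$ otherwise. Let $\ell$ be the number of levels of $p^t$ below $C$. Since $\mu-\nu^t=(1-t)\delta$, (7) and (8) give

$$\frac{d}{dt}R(q^t)=(1-t)\sum_{k=1}^{\ell}\frac{\alpha_{kn}}{g_k}J_k^2,$$

with all coefficients evaluated at time $t$. By (11), $1/g_k\le\Lambda/(r_\ell\gamma_{0k})$ for $k\le\ell$. Lemma 3 now yields

$$L(p)\le\Lambda\sum_{j=1}^n\int_0^1\frac{(1-t)\,\delta_j^2}{\nu_j+t\delta_j}\,dt=\Lambda\sum_{j=1}^n\Big(\mu_j\ln\frac{\mu_j}{\nu_j}-\delta_j\Big)=\Lambda\,D(\mu\|\nu).\qquad∎$$

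### 3.1. A Recursion for the Three Factors

Condition (11) is a lower bound on a first-passage density, and it must hold for an arbitrary boundary. We prove it one class at a time. Fix $p$ and $k\le m$ with $p_k<C$, and begin with

$$a_{k-1}(x)=\bar F_k(p_k-x),\qquad c_{k-1}(x)=F_k(p_k-x),\qquad \rho_{k-1}(x)=h_k(p_k-x).$$

For $i=k-1,\dots,1$, first impose the level $p_i$:

$$\tilde a_i(x)=a_i(x)I_{[x>p_i]},\qquad \tilde c_i(x)=c_i(\max(x,p_i)),\qquad \tilde\rho_i(x)=\rho_i(x)I_{[x>p_i]}.$$

Then average over the demand $X_i$:

$$a_{i-1}(x)=E\,\tilde a_i(x+X_i),\qquad c_{i-1}(x)=E\,\tilde c_i(x+X_i),\qquad \rho_{i-1}(x)=E\,\tilde\rho_i(x+X_i).$$

Call a triple $(a,c,\rho)$ *regular* if $a$ is nondecreasing with values in $[0,1]$, the function $\rho\ge0$ is bounded and integrable, and $c(x)=\int_x^\infty\rho$. The initial triple is regular, and both steps preserve regularity. At the end,

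$$a_0(0)=r_k,\qquad \rho_0(0)=g_k,\qquad c_0(0)=\Pr\Big[\max_{0\le i<k}(p_i+S_k-S_i)\le p_k\Big]=\gamma_{0k}. \tag{12}$$

Imposing a level preserves any inequality $\phi(a)c\le\lambda\rho$ in which $\phi(0)=0$. The next two lemmas control the averaging step. Their square-root form is modeled on the one-function isoperimetric inequalities of Bobkov (1997) and Bobkov and Houdré (1997). In both statements the functions are evaluated at $X$.

**Lemma 4.** *Let $X$ satisfy assumption 4, with $\beta=\beta(X)<\infty$, and let $(a,c,\rho)$ be regular. Put $\phi(u)=(4u+u^2)/24$. Then*

$$Ea\,Ec\le E[ac+\beta\rho], \tag{13}$$

$$\phi(Ea)\,Ec\le E\sqrt{\phi(a)^2c^2+\beta^2\rho^2}. \tag{14}$$

**Proof.** Let $F$ be the distribution function of $X$. Put $\bar a=Ea$, and for $0<u<1$ put

$$A(u)=a(F^{-1}(u)),\qquad \Gamma(u)=\int_0^u(\bar a-A),\qquad \Delta(u)=\frac{\Gamma(u)}{u(1-u)}.$$

Here $\Delta(u)$ is the mean of $A$ over $(u,1)$ minus its mean over $(0,u)$, so $0\le\Delta\le1$. For bounded $G$, Fubini's theorem and (3) give, respectively,

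$$E[G(F)\,c]=\int_0^\infty\rho(y)\Big(\int_0^{F(y)}G\Big)dy,\qquad \int_0^\infty\rho(y)\,\Gamma(F(y))\,dy\le\beta\,E[\rho\,\Delta(F)]. \tag{15}$$

The choice $G=\bar a-A$ proves (13).

The vector $(1-\Delta^2/25,\ 7\Delta/25)$ has length at most 1. The right side of (14) is therefore at least

$$E\big[\phi(a)\,c\,(1-\Delta(F)^2/25)\big]+\tfrac7{25}\,\beta\,E[\rho\,\Delta(F)].$$

By (15), it suffices to show for every $u$ that

$$\int_0^u\phi(A)\,(1-\Delta^2/25)\ge u\,\phi(\bar a)-\tfrac7{25}\Gamma(u). \tag{16}$$

We have $\phi(A)=\phi(\bar a)-\phi'(\bar a)\Gamma'+\Gamma'^2/24$. Also $\phi'\le1/4$ and $\phi\le5/24$ on $[0,1]$. The left side of (16) is thus at least

$$u\,\phi(\bar a)-\tfrac14\Gamma(u)+\tfrac1{24}\int_0^u\Gamma'^2-\tfrac1{120}\int_0^u\Delta^2.$$

Integrating the identity

$$\big(2\Gamma'-(1-2u)\Delta\big)^2=4\Gamma'^2-\Delta^2-2\big[(1-2u)\Gamma\Delta\big]'$$

gives the Hardy-type inequality $\int_0^u\Delta^2\le4\int_0^u\Gamma'^2+2\Gamma(u)$. Since $1/30<1/24$ and $1/4+1/60<7/25$, (16) follows. ∎

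For normal demands a much better function is available. Let $\Phi$ be the standard normal distribution function, and put

$$\psi(u)=\Phi^{-1}\Big(\frac{1+u}2\Big),\qquad 0\le u<1.$$

Then $\psi(0)=0$, $\psi'(0)=\sqrt{\pi/2}$ and $\psi''=\psi\,\psi'^2$. In particular $\psi$ is convex, and $\psi(u)\ge\sqrt{\pi/2}\,u$.

**Lemma 5.** *Let $X$ be truncated normal with parameter $\sigma$, and let $(a,c,\rho)$ be regular with $\sup a<1$. Then*

$$\psi(Ea)\,Ec\le E\sqrt{\psi(a)^2c^2+\sigma^2\rho^2}. \tag{17}$$

**Proof.** We first prove (17) for a standard normal variable, with $\sigma=1$. The method is the one used by Barthe and Maurey (2000) for Bobkov's inequality.

Let $W$ be a Brownian motion on $[0,1]$. Let $A_t$, $B_t$ and $H_t$ be the conditional expectations at time $t$ of $a(W_1)$, $c(W_1)$ and $\rho(W_1)$. These are bounded continuous martingales, with $dB=-H\,dW$ and $dA=K\,dW$ for some process $K$.

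Put $Y=\psi(A)B$ and $\xi=\psi'(A)K$. By Itô's formula and $\psi''=\psi\psi'^2$, the drift of $Y$ is $\frac12Y\xi^2-\xi H$. For $\varepsilon>0$, let

$$Q_t=(\varepsilon+Y_t^2+tH_t^2)^{1/2}.$$

This is a smooth convex function of $(Y,H)$, so the second-order terms in its Itô expansion are nonnegative. Its drift is therefore at least

$$\frac{Y(\frac12Y\xi^2-\xi H)+\frac12H^2}{Q}=\frac{(Y\xi-H)^2}{2Q}\ge0.$$

Since $Q$ is bounded, $Q_0\le EQ_1$. Letting $\varepsilon\downarrow0$ settles the standard normal case.

A truncated normal variable can be written as $G(Z)=x_0+\sigma y(Z)$. Here $Z$ is standard normal, and $1-\Phi(y(z))=\kappa(1-\Phi(z))$ for some $\kappa\in(0,1)$. Then $y(z)\ge z$ and $y'(z)=\lambda(z)/\lambda(y(z))\le1$, where $\lambda$ is the normal failure rate, which is increasing. Apply the standard normal case to $(a\circ G,\ c\circ G,\ (\rho\circ G)G')$ and use $0<G'\le\sigma$. ∎

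For IFR demands a monotonicity argument is enough.

**Lemma 6.** *If $X_1,\dots,X_k$ are IFR, then $\rho_0(x)\le g_k/r_k$ for $0\le x<p_k$, and $\rho_0(x)=0$ for $x\ge p_k$.*

**Proof.** The second assertion holds because demands are positive.

Write $V\le_{hr}V'$ if $\Pr[V'>s]/\Pr[V>s]$ is nondecreasing in $s$. This order is clearly preserved when both variables are conditioned to exceed the same level. It is also preserved when an independent IFR variable is added to both (Shaked and Shanthikumar 2007, Lemma 1.B.3). The IFR property of $X_1$ says that $X_1\le_{hr}x+X_1$ for $x\ge0$.

Let $V_x$ have the law of $x+S_k$, given that $x+S_j>p_j$ for $1\le j<k$. The preceding facts give $V_0\le_{hr}V_x$. For $0\le x<p_k$, the density of $V_x$ is continuous at $p_k$, and its failure rate there is $\rho_0(x)/a_0(x)$. Hence

$$\rho_0(x)\le\frac{\rho_0(x)}{a_0(x)}\le\frac{\rho_0(0)}{a_0(0)}=\frac{g_k}{r_k}.\qquad∎$$

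### 3.2. Explicit Constants

**Theorem 2.** *Under assumptions 1–4, the bound $L(p)\le\Lambda D(\mu\|\nu)$ holds for all fares, all capacities and all $p\in\mathscr P$ in each of the following cases. The conditions concern only $X_1,\dots,X_m$, and the sums run over these classes.*

*a. The spreads $\beta_k$ are finite, and $\Lambda=\min\big\{\sum\beta_k,\ 6\,(\sum\beta_k^2)^{1/2}\big\}$.*

*b. The demands are truncated normal, and $\Lambda=\sqrt{2/\pi}\,(\sum\sigma_k^2)^{1/2}$.*

*c. The demands are IFR, and $\Lambda=C$.*

*d. The demands are log-concave, and $\Lambda=(12\operatorname{Var}S_m)^{1/2}$.*

**Proof.** In each case we verify (11) by means of (12).

a. By (3), $a_{k-1}c_{k-1}\le\beta_k\rho_{k-1}$. Since $\phi(u)\le u$, also $\phi(a_{k-1})c_{k-1}\le\beta_k\rho_{k-1}$. Apply Lemma 4 to $X_i$ and the translates of $(\tilde a_i,\tilde c_i,\tilde\rho_i)$. Downward induction gives

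$$a_ic_i\le\Big(\sum_{j=i+1}^k\beta_j\Big)\rho_i,\qquad \phi(a_i)\,c_i\le\Big(\sum_{j=i+1}^k\beta_j^2\Big)^{1/2}\rho_i.$$

Take $i=0$ and $x=0$, and use $\phi(u)\ge u/6$.

b. Fix $\theta\in(0,1)$. For $y>0$, apply (17) to $X_k$ with $a=\theta I_{(y,\infty)}$ and $\rho=\varepsilon^{-1}I_{(y-\varepsilon,y)}$. Then $\psi(a)c=0$, and letting $\varepsilon\downarrow0$ gives

$$\psi(\theta\bar F_k(y))\,F_k(y)\le\sigma_kh_k(y).$$

This is trivial for $y\le0$, so $\psi(\theta a_{k-1})c_{k-1}\le\sigma_k\rho_{k-1}$. The induction of part a, now using Lemma 5 and the functions $\theta a_i$, gives

$$\psi(\theta r_k)\,\gamma_{0k}\le\Big(\sum_{j\le k}\sigma_j^2\Big)^{1/2}g_k.$$

Use $\psi(u)\ge\sqrt{\pi/2}\,u$ and let $\theta\uparrow1$.

c. By Lemma 6, $\gamma_{0k}=\int_0^{p_k}\rho_0\le p_kg_k/r_k$, and $p_k<C$.

d. Let $V$ have density $\rho_0/\gamma_{0k}$ on $(0,\infty)$. By the recursion, its law is obtained as follows. Start with $p_k-X_k$. For $i=k-1,\dots,1$, condition on exceeding $p_i$ and then subtract an independent copy of $X_i$. Finally, condition on being positive.

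Each operation preserves log-concavity (Prékopa 1973). Conditioning a log-concave variable to exceed a level does not increase its variance (Heckman and Honoré 1990, Proposition 1). Hence $\operatorname{Var}V\le\operatorname{Var}S_k$.

By Lemma 6, the density of $V$ is at most $1/\lambda$, where $\lambda=r_k\gamma_{0k}/g_k$. Among such densities, the uniform density on an interval of length $\lambda$ has the least variance. Thus $\lambda^2/12\le\operatorname{Var}S_m$. ∎

### 3.3. Application of the Bound

Suppose that a policy with $p_m\le C$ is used on independent flights having the same demand distributions. The bookings then give a multinomial sample from $\nu$. The supremum of $\Lambda D(\mu\|\cdot)$ over any confidence region for $\nu$ is an upper confidence bound on the loss.

The bound also prices errors in the inputs. In the first two corollaries, $\Lambda$ is any constant that Theorem 2 supplies for the true demands.

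**Corollary 1.** *Let $p$ solve (1) for forecast densities $\hat h_k$ satisfying assumptions 3 and 4. Then*

$$L(p)\le\Lambda\sum_{k=1}^mf_k\int_0^\infty\hat h_k\ln\frac{\hat h_k}{h_k}.$$

**Proof.** The law of $T$ is $\mu$ under the forecast and $\nu$ under the true demands. Moreover, $T$ is a function of the stopped sequence $(X_1,\dots,X_{\min(T,m)})$. The log-likelihood ratio of that sequence is

$$\sum_{k\le m}I_{[T\ge k]}\ln\frac{\hat h_k(X_k)}{h_k(X_k)}.$$

Under the forecast, $[T\ge k]$ has probability $f_k$ and is independent of $X_k$. The sum in the corollary is therefore the relative entropy of the stopped sequence. Passing to a function of the sequence cannot increase relative entropy. ∎

A bound linear in total variation gives only the square root of these entropies, through Pinsker's inequality. Corollary 1 places no shape restriction on the forecast.

Next suppose that $N\ge n$ independent, uncensored demand vectors are available. Put $N'=N+1-n$, and choose integers $N_k\ge\mu_kN'$ with $N_1+\dots+N_n=N+1$. For $k=1,\dots,m$, let $\hat p_k$ be the $N_k$th smallest value of $S_k$ among the vectors that remain, and remove the $N_k$ vectors with the smallest values. This is essentially Robinson's simulation method.

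**Corollary 2.** $E\,L(\hat p)\le 2n\Lambda/(N+1-n)$.

**Proof.** Tukey (1947) considered removing $N$ independent observations from a common law one at a time, each time taking the remaining one that minimizes a prescribed, continuously distributed statistic. He showed that the resulting cuts divide the space into $N+1$ blocks whose probabilities are distributed as uniform spacings.

Here $[T=k]$ is a union of $N_k$ such blocks, so $\nu_k(\hat p)$ has the beta distribution with parameters $N_k$ and $N+1-N_k$. Hence

$$E[-\ln\nu_k(\hat p)]=\sum_{j=N_k}^N\frac1j\le\frac1{N_k}+\ln\frac N{N_k}.$$

It follows that $E\,D(\mu\|\nu(\hat p))\le n/N'+\ln(N/N')\le2n/N'$. ∎

Thus the $1/N$ rate of the newsvendor problem extends to any number of classes, however closely their fares are spaced.

**Corollary 3.** *For log-concave demands, $(12\operatorname{Var}S_m)^{1/2}D(\mu\|\nu(p))$ is a convex function of $p\in\mathscr P$ that dominates $L(p)$ and vanishes only at $p^*$.*

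**Proof.** The set of pairs (demand vector, policy) for which $T=k$ is convex. Integrating a log-concave function over some of its variables leaves a log-concave function (Prékopa 1973). Thus each $\ln\nu_k(p)$ is concave. The other assertions follow from Theorem 2d and Lemma 2. ∎

## 4. COMPARISON OF THE BOUND AND THE ACTUAL LOSS

Table I evaluates Belobaba's (1987) EMSRa levels for three classes. The demands $X_1$ and $X_2$ are exponential with mean 100, and $C=400$. Theorem 2a gives $\Lambda=200$. The first two rows use the fares of the exponential example in Brumelle and McGill.

EMSRa sets $p_1$ optimally, and $\nu_3=e^{-p_2/100}\big(1+(p_2-p_1)/100\big)$. By (7), the loss is greatest in the limit where class 3 always reaches its booking limit. It then equals $\int_{p_2}^{p_2^*}(\nu_3-f_3)$, with the integral taken over the second level. This is the value reported.

**Table I.** Loss of EMSRa and Its Bound, in Full Fares per Flight

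| $f_2$ | $f_3$ | $p_2$ | $p_2^*$ | $\nu_3$ | $D(\mu\Vert\nu)$ | Loss | Bound |
|---|---|---|---|---|---|---|---|
| 0.5 | 0.25 | 207.9 | 237.1 | 0.298 | 0.00950 | 0.69 | 1.90 |
| 0.4 | 0.10 | 368.9 | 360.9 | 0.094 | 0.00022 | 0.023 | 0.044 |
| 0.7 | 0.60 | 66.5 | 101.9 | 0.673 | 0.0616 | 1.37 | 12.3 |

### Remarks

a. In the second row, a level that is wrong by eight seats is certified to cost less than one twentieth of a full fare.

b. The bound is looser in the third row. There the levels lie at low quantiles, where the ratio in (3) is well below its supremum.

c. Take truncated normal demands with $\sigma_1=16$ and $\sigma_2=24$, and fares $(1,0.7,0.6)$. Suppose that the two fill events have probabilities $0.70$ and $0.65$. Then $D(\mu\|\nu)\approx0.0213$ and $\Lambda\approx23.0$. The loss is below half a full fare per flight, whatever the mean demands and the capacity.

### 4.1. Sharpness of the Constants

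**Theorem 3.** *Fix $X_1,\dots,X_m$ and $C$. Let $S_m$ have distribution function $F$ and density $h$. If (2) holds for all fares, all $p\in\mathscr P$ and all laws of $X_n$ satisfying assumption 4, then*

$$\Lambda\ge F(y)\bar F(y)/h(y)\qquad\text{for }0<y<C.$$

**Proof.** Take a policy with $p_m=y$. Choose the fares so that $p^*$ agrees with $p$ except that $p_m^*=y+\varepsilon<C$. Since $\alpha_{mn}=\bar F_n(C-p_m)$, (7) gives

$$L(p)=\tfrac12\bar F_n(C-y)\,g_m\varepsilon^2+o(\varepsilon^2).$$

Only the last two coordinates of $\mu$ and $\nu$ differ, and

$$D(\mu\|\nu)=\tfrac12g_m^2\varepsilon^2\Big(\frac1{\nu_m}+\frac1{\nu_n}\Big)+o(\varepsilon^2).$$

The factor $\bar F_n(C-y)$ can be made arbitrarily close to 1. Hence $\Lambda\ge\nu_m\nu_n/\big((\nu_m+\nu_n)g_m\big)$. Now let $p_1,\dots,p_{m-1}$ tend to zero. Then $\nu_m\to F(y)$, $\nu_n\to\bar F(y)$ and $g_m\to h(y)$. ∎

The theorem has four consequences.

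1. *The IFR constant is exact for every $n$ and $C$.* Take exponential demands, with rate $\lambda$ for $X_m$, and let the means of $X_1,\dots,X_{m-1}$ tend to zero. The lower bound tends to $(1-e^{-\lambda y})/\lambda$. This approaches $C$ as $\lambda\downarrow0$ and $y\uparrow C$.

2. *The normal constant is within a factor $4/\pi$ of the best one that depends only on the $\sigma_k$.* Let the means and the capacity grow, and take $y$ to be the sum of the means before truncation. The lower bound tends to $\sqrt{\pi/8}\,(\sum\sigma_k^2)^{1/2}$.

3. *For each choice of log-concave $X_1,\dots,X_m$, the constant is within a factor $2\pi$ of the best one valid for all capacities.* Such a constant is at least $\beta(S_m)$. The increasing map that carries a standard logistic variable to $S_m$ has derivative at most $\beta(S_m)$. Hence $\operatorname{Var}S_m\le\pi^2\beta(S_m)^2/3$.

4. *Some condition on the demands is necessary.* For $n=2$, the best constant valid for all capacities is exactly $\beta_1$. A deep, narrow notch in $h_1$ at a point $y<C$ makes the lower bound arbitrarily large while barely changing the distribution.

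## 5. SUMMARY

For independent continuous demands that book from low fare to high, the fill events of Brumelle and McGill bound the revenue that a nested policy loses. Under any of the conditions of Theorem 2, the loss is at most an explicit constant times the relative entropy between the fare gaps and the law of the first unfilled nest. For increasing failure rates the constant is the capacity and cannot be reduced. The same inequality gives a loss linear in the relative entropy of a forecast, and a loss of order $n/N$ for levels fitted to uncensored data. The exact constants for normal and log-concave demands are not determined here, and integer demands are not covered.
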